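# Tight Regret Bounds for Submodular Function Minimization with Duels at Constant Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative regret of submodular minimization when the only feedback is a noisy comparison of two sets that differ in at most $k$ elements, and the learner pays for both sets. Let the functions have $n$ elements and values in $[0,1]$, and let the transfer function be linear with a fixed, known slope. For constant $k<n$, we prove that the minimax regret of $T$ duels is
$$\Theta\big(\min\{T,\ n^{3/2}\sqrt T+(nT)^{2/3}\}\big).$$
Thus the known optimal error rate $n^{3/2}/\sqrt T$ is attainable as an average regret for $T$ up to order $n^5$, and no further. On longer horizons, keeping the optimal final error costs regret $\Theta(T/n)$. For every $k<n$, the minimax regret is $\Theta((nT/k)^{2/3})$ once $T\ge n^5k^4\log_2^6(2k)$. The lower bounds use a fixed objective, while the matching minimax regret bounds hold for any oblivious sequence of objectives. For a fixed objective, the minimax regret rates extend to a sigmoid transfer function with a fixed, known slope.

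## 1 Introduction

A set function $f$ on $[n]=\{1,\dots,n\}$ is *submodular* when the increment $f(S\cup\{i\})-f(S)$, for $i\notin S$, does not grow as $S$ grows. Submodular function minimization (SFM) is usually studied with access to values of $f$. A recent paper (Anonymous, n.d.) replaces the values by a *dueling oracle*, which answers a pair $(S,S')$ with a random sign of mean $\rho(f(S)-f(S'))$. For a linear *transfer function* $\rho$, that paper finds a set with error $O(n^{3/2}/\sqrt T)$ from $T$ duels. It proves this rate optimal under its Restriction 1, which requires the two sets to differ in $O(1)$ elements.

That guarantee concerns only the final answer. In recommendation and pricing, which motivate the model, the compared sets are shown to customers, so every duel has a cost. We ask whether the guarantee can be strengthened to cover the sets played along the way. The existing results leave the regret between $\Omega(n^{3/2}\sqrt T)$ and $O(nT^{2/3})$, where the upper bound comes from exploring first and then committing. We show that neither is the minimax rate.

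**Table 1:** Regret when the two sets differ in at most $k$ elements, for a fixed linear transfer function. All entries are capped at $T$. With a fixed objective, they also hold for a fixed sigmoid.

| | Constant $k<n$, all $T$ | Any $k<n$, $T\ge n^5k^4\log_2^6(2k)$ | $k=n$ |
|---|---|---|---|
| Lower bound | $\Omega(n^{3/2}\sqrt T+(nT)^{2/3})$ | $\Omega((nT/k)^{2/3})$ | $\Omega(n\sqrt T)$ |
| Upper bound | $O(n^{3/2}\sqrt T+(nT)^{2/3})$ | $O((nT/k)^{2/3})$ | $O(n^{3/2}\sqrt T\log 2T)$ |

The first column determines the regret under Restriction 1 with no logarithmic gap. The other columns show that the exponent $2/3$ persists up to $k=n-1$ and disappears at $k=n$.

For linear $\rho$ and constant $k<n$, we prove two further limits. An algorithm that guarantees final error $\epsilon\le1/20$ has worst-case regret $\Omega(n^2/\epsilon^2)$, and this is tight for $n^{3/2}/\sqrt T\lesssim\epsilon\lesssim(n^2/T)^{1/3}$. An algorithm that fixes its amount of exploration in advance has regret $\Omega(\min\{T,nT^{2/3}\})$. Hence no explore-then-commit version of the earlier algorithm attains the minimax rate.

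The lower bound has two sources. Modular functions hide $n$ bits that are cheap to explore. A *barrier* between $\varnothing$ and $[n]$ hides a single bit, but every informative duel has constant cost. One might expect an instance with $n$ expensive bits, forcing regret $nT^{2/3}$. The main technical work is to show that no such instance exists.

Our algorithm runs mirror descent on the Lovász extension. It gives every short interval of $[0,1]$ the same exploration probability, however many coordinates of the iterate lie in it. This is cheap because a bounded submodular function has bounded total variation along a chain. The drawback is that in an interval holding $s$ coordinates, each coordinate is estimated with $s$ times the variance. We cancel this factor with a regularizer that ties nearby coordinates together, so that they move like one body of mass $s$.

### 1.1 Related work

**Online submodular minimization.** With one function value per round, Hazan & Kale (2012) obtain regret $O(nT^{2/3})$. Bandit convex optimization gives $\mathrm{poly}(n)\sqrt T$ up to logarithms (Lattimore, 2024, Chapter 13). Farzin et al. (2026) study dynamic regret with value feedback, and Lu et al. (2026) study online convex optimization with duels. These works do not limit the number of elements in which compared sets differ.

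**Duels on a graph.** Di Castro et al. (2011) allow comparisons only along the edges of a graph. Kirschner et al. (2023) cast the regret version as linear partial monitoring, whose general bounds scale with a dimension that is of order $2^n$ here. The exponents $1/2$ and $2/3$, and the two-point argument behind our barrier bound, are familiar from partial monitoring (Bartók et al., 2014). Unrestricted utility-based duels are known to have exponent $1/2$ (Gajane & Urvoy, 2015). Our contribution is the tight dependence on $n$ and $k$ in the first two columns of Table 1. Our modular lower bound is the argument of Anonymous (n.d., Theorem 5), with $k$ and the number of informative duels tracked.

**Related techniques.** Chakrabarty et al. (2017) exploit the $\ell_1$ bound on Lovász subgradients and the telescoping of their block sums. Multiscale exploration and estimation appear in Bubeck et al. (2015) and Cesa-Bianchi et al. (2017). Our regularizer is a smoothed, multiscale relative of the convex clustering penalty (Hocking et al., 2011) and of the complete-graph relaxation of Iwata et al. (2001).

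## 2 Preliminaries

### 2.1 Lovász extension

Let $f:2^{[n]}\to[0,1]$ be submodular and let $w\in\mathcal K=[0,1]^n$. Write $U(z)=\{i:w_i\ge z\}$. Choose a permutation with $w_{\pi(1)}\ge\dots\ge w_{\pi(n)}$. The sets $B_j=\{\pi(1),\dots,\pi(j)\}$, $0\le j\le n$, form the *chain* at $w$, which contains every $U(z)$. Put $g_{\pi(j)}=f(B_j)-f(B_{j-1})$ and $g(A)=\sum_{i\in A}g_i$. Let $\chi_A$ be the indicator vector of $A$, and let $e_i=\chi_{\{i\}}$.

**Proposition 1** (see Fujishige, 1991). *The Lovász extension $\hat f(w)=\int_0^1f(U(z))\,dz$ is convex. Moreover, $\hat f(w)=f(\varnothing)+\langle g,w\rangle$ and $g(A)\le f(A)-f(\varnothing)$ for all $A\subseteq[n]$.*

We use two standard consequences:
$$\hat f(w)-f(A)\le\langle g,w-\chi_A\rangle,\qquad \|g\|_1\le2. \tag{1}$$
For the second, take $A=\{i:g_i>0\}$. Then $\|g\|_1=2g(A)-g([n])\le2f(A)-f(\varnothing)-f([n])\le 2$.

### 2.2 Mirror descent

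For a differentiable, strongly convex $\Phi:\mathbb R^n\to\mathbb R$, define
$$D(v,w)=\Phi(v)-\Phi(w)-\langle\nabla\Phi(w),v-w\rangle,\qquad Q_w(\xi)=\max_{v\in\mathcal K}\{\langle\xi,w-v\rangle-D(v,w)\}.$$
Mirror descent uses the update
$$w^{(t+1)}=\arg\min_{v\in\mathcal K}\{\eta\langle\hat g_t,v\rangle+D(v,w^{(t)})\}. \tag{2}$$
For every $u\in\mathcal K$, first-order optimality gives
$$\eta\langle\hat g_t,w^{(t+1)}-u\rangle\le D(u,w^{(t)})-D(u,w^{(t+1)})-D(w^{(t+1)},w^{(t)}).$$
Adding $\eta\langle\hat g_t,w^{(t)}-w^{(t+1)}\rangle$ and summing yields the usual bound
$$\eta\sum_{t=1}^T\langle\hat g_t,w^{(t)}-u\rangle\le D(u,w^{(1)})+\sum_{t=1}^TQ_{w^{(t)}}(\eta\hat g_t). \tag{3}$$

## 3 Problem statement

Submodular functions $f_1,\dots,f_T:2^{[n]}\to[0,1]$ are chosen before play begins. The learner knows $n$, $T$ and an odd, strictly increasing $\rho:[-1,1]\to[-1,1]$. In round $t$ it chooses $(S_t,S_t')$ and observes $o_t\in\{\pm1\}$, whose conditional mean is $\rho(f_t(S_t)-f_t(S_t'))$.

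For an integer $1\le k\le n$, an algorithm is *$k$-local* if $|S_t\triangle S_t'|\le k$ in every round. Restriction 1 is the case of constant $k$. A duel is *proper* if $S_t\ne S_t'$. Other duels are allowed, but they reveal nothing. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\frac{f_t(S_t)+f_t(S_t')}2-\min_{A\subseteq[n]}\sum_{t=1}^Tf_t(A).$$
The objective is *fixed* if every $f_t$ equals one function $f$. In that case the learner also outputs a set $\hat S$, with error $E_T=f(\hat S)-\min f$.

We consider the linear transfer function $\rho(x)=ax$ with $0<a\le1$, and the sigmoid $\rho(x)=2/(1+e^{-bx})-1$ with $b>0$. From here on, hidden constants are absolute unless stated otherwise. Proofs are in Appendix A.

## 4 Linear transfer function

### 4.1 Algorithm

Given an integer depth $L\ge0$, set
$$N=L+2,\qquad p=2^{-L},\qquad h_\ell=\frac{2^{-\ell}}{nN},\qquad q_\ell=\frac{h_\ell}N\qquad(0\le\ell\le L).$$
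Let $\Gamma=1+4/(k^2p)$ if $k<n$, and $\Gamma=1$ if $k=n$.

**Regularizer.** The Huber function $H_r(x)=\max_{|u|\le r}(ux-u^2/2)$ is even, convex and differentiable. It equals $x^2/2$ for $|x|\le r$, and $0\le H_r(x)\le r|x|$ everywhere. Define
$$\Phi(w)=\tfrac12\|w-\tfrac12\mathbf 1\|_2^2+\sum_{\ell=0}^L2^\ell\Big[\sum_{(i,j)\in[n]^2}H_{4h_\ell}(w_i-w_j)+n\sum_{i=1}^n\big(H_{4h_\ell}(w_i)+H_{4h_\ell}(w_i-1)\big)\Big].$$

**Cells.** Draw a shift $\theta$ uniformly from $[0,1)$. The grid $(\theta+h_\ell\mathbb Z)\cap[0,1)$ consists of $m=1/h_\ell$ points $x_1<\dots<x_m$. It defines a partition $\mathcal C_\ell$ of $[0,1]$ into $m$ cells:

- the *inner* cells $[x_j,x_{j+1})$, with ends $(x,y)=(x_j,x_{j+1})$;
- the *outer* cell $[x_m,1]\cup[0,x_1)$, with ends $(x,y)=(x_m,x_1)$.

Every point of the outer cell is within $h_\ell$ of $\{0,1\}$. For $\ell\ge1$, each $I\in\mathcal C_\ell$ lies in a unique parent $I^+\in\mathcal C_{\ell-1}$. The parent of an outer cell is outer.

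At the current iterate $w$, let $V_I=\{i:w_i\in I\}$ and $s_I=|V_I|$. For an inner cell, $V_I=U(x)\setminus U(y)$. Put $\mu_I=\chi_{V_I}/s_I$ if $I$ is inner and $s_I>0$, and $\mu_I=0$ otherwise. Put $\nu_I=\mu_I$ at level $0$, and $\nu_I=\mu_I-\mu_{I^+}$ at the other levels.

To *idle* at a cell means to choose $z$ uniformly from its two ends, duel $(U(z),U(z))$, and set $Y=0$ and $\hat g_t=0$.

---

**Algorithm 1.** Mirror descent with $k$-local duels

**Input:** $n,k,T,a$ and the depth $L$.

1. Set $w^{(1)}=\frac12\mathbf 1$ and $\eta=\min\Big\{\dfrac a{N\sqrt{nT\Gamma}},\ \dfrac{ap}{n^2N^3\Gamma}\Big\}$.
2. For $t=1,\dots,T$:
   - Form the chain at $w^{(t)}$, and form the cells with a fresh shift.
   - Draw a *type* uniformly from $\{0,\dots,L,\star\}$. Let $\ell$ be the type, or $\ell=L$ if the type is $\star$. Draw $I\in\mathcal C_\ell$ uniformly, with ends $(x,y)$.
   - Use the first case that applies.
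     - **Case 1:** $s_I=0$, or $I$ is outer and the type is not $\star$. Idle.
     - **Case 2:** the type is $\star$. Draw $i=\pi(j)$ uniformly from $V_I$ and duel $(B_j,B_{j-1})$. Set $\hat g_t=\frac{s_Io_t}{aq_L}(e_i-\mu_I)$.
     - **Case 3:** $s_I\le k$. Duel $(U(x),U(y))$. Set $Y=o_t/a$ and $\hat g_t=Y\nu_I/q_\ell$.
     - **Case 4:** $s_I>k$. With probability $1-p$, idle. Otherwise cut the chain from $U(y)$ to $U(x)$ into $r=\lceil s_I/k\rceil$ steps of at most $k$ elements. Choose a step uniformly and duel its larger set against its smaller set. Set $Y=ro_t/(ap)$ and $\hat g_t=Y\nu_I/q_\ell$.
   - Update by (2).
3. Return $\hat S=\{i:\frac1T\sum_{t=1}^Tw_i^{(t)}\ge z\}$ for a uniform $z\in[0,1]$.

---

The algorithm is $k$-local. We call the duels of Case 2 and the non-idle duels of Case 4 *detours*.

### 4.2 Upper bound

Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $g_t$ be the vector of Section 2.1 for $f_t$ at $w^{(t)}$. The first lemma shows that the estimator is unbiased and that detours are cheap.

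**Lemma 1.** *We have $\mathbb E_t\hat g_t=g_t$ and*
$$\mathbb E_t\frac{f_t(S_t)+f_t(S_t')}2\le\hat f_t(w^{(t)})+\frac{7p}{nN^2}.$$

The next two lemmas show that the regularizer absorbs the noise from crowded cells. Write $\bar\chi_A=\chi_A/|A|$.

**Lemma 2.** *For all $u\in\mathcal K$, $D(u,\frac12\mathbf 1)\le9n$. Moreover, let $w\in\mathcal K$, $\varnothing\ne A\subseteq A'\subseteq[n]$, $0\le\ell\le L$ and $c\in\mathbb R$.*

*(a) $Q_w(c\bar\chi_A)\le c^2/(2|A|)$.*

*(b) If $|w_i-w_j|\le2h_\ell$ for all $i,j\in A'$, and $|c|\le2h_0|A||A'|$, then $Q_w(c(\bar\chi_A-\bar\chi_{A'}))\le c^2/(2^{\ell+1}|A||A'|)$.*

*(c) If $w_i$ is within $2h_\ell$ of $\{0,1\}$ for all $i\in A$, and $|c|\le2h_0n|A|$, then $Q_w(c\bar\chi_A)\le c^2/(2^{\ell+1}n|A|)$.*

**Lemma 3.** *$\mathbb E_tQ_{w^{(t)}}(\eta\hat g_t)\le2\eta^2n^2N^2\Gamma/a^2$.*

Choosing $L$ to balance learning against detours gives the regret bound.

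**Theorem 1.** *Let $\rho(x)=ax$. For a depth $L$ depending only on $n,k,T,a$, Algorithm 1 satisfies, on every sequence $f_1,\dots,f_T$,*
$$R_T=O\Big(\frac{n^{3/2}\sqrt T\log(2k)}a+\Big(\frac{nT}{ak}\Big)^{2/3}\Big)\qquad\text{if }k<n,$$
*and $R_T=O(n^{3/2}\sqrt T\log(2T)/a)$ if $k=n$.*

Other depths trade regret for final accuracy.

**Theorem 2.** *Let $\rho(x)=ax$ and $k<n$, and suppose that*
$$\frac{180\,n^{3/2}\log_2(2k)}{a\sqrt T}\le\epsilon\le\Big(\frac{n^2}{a^2k^2T}\Big)^{1/3}. \tag{4}$$
*For a suitable depth, Algorithm 1 has $\mathbb E[E_T]\le\epsilon$ and $R_T=O\big((n/(ak\epsilon))^2\big)$ on every fixed objective.*

## 5 Sigmoid transfer function

With a fixed objective, repeating a duel lets us undo the nonlinearity. Unbiased estimation of value differences from comparisons is also studied by Chayti et al. (2026). We need a bounded estimator, which we build from a known Bernoulli factory.

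**Proposition 2** (Huber, 2016). *Let $C>1$ and $0<\gamma<1$. There is a procedure that reads independent Bernoulli$(u)$ samples, for any unknown $u$ with $Cu\le1-\gamma$, and outputs an exact Bernoulli$(Cu)$ sample. It reads at most $9.5C/\gamma$ samples in expectation.*

**Theorem 3.** *Let $\rho$ be the sigmoid with parameter $b$. Some $k$-local algorithm satisfies the bounds of Theorem 1 on every fixed objective, with $a$ replaced by $1$ and constants depending only on $b$.*

The assumption of a fixed objective cannot be dropped.

**Proposition 3.** *If $\rho$ is not linear, there is $c_\rho>0$ such that every algorithm has $R_T\ge c_\rho T$ on some sequence of modular functions.*

## 6 Lower bound

In the lemmas and theorems of this section, $\rho$ is any transfer function that is $a$-Lipschitz, with $0<a\le1$. All objectives are fixed.

For $0<\delta\le1/4$, define the barrier instances
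$$f_+(S)=\tfrac14\mathbb 1\{0<|S|<n\}+\delta\frac{|S|}n,\qquad f_-(S)=\tfrac14\mathbb 1\{0<|S|<n\}+\delta\frac{n-|S|}n.$$
Both are concave functions of $|S|$, so they are submodular. Their minimum is $0$, attained at $\varnothing$ and at $[n]$ respectively.

**Lemma 4.** *Let $k<n$. If a $k$-local algorithm has regret at most $\frac1{128}(n/(ak\delta))^2$ on $f_+$, then, with maxima taken over $f_+$ and $f_-$,*
$$\max\mathbb E[E_T]\ge\delta/4\qquad\text{and}\qquad\max R_T\ge\delta T/4.$$

**Lemma 5.** *Let $m>0$. Suppose a $k$-local algorithm makes at most $m$ proper duels in expectation on every modular objective. Then on some modular objective,*
$$R_T\ge\frac T{16}\min\Big\{1,\frac{n^{3/2}}{a\sqrt{km}}\Big\}.$$

Taking $m=T$ and $k=n$ gives the lower bound in the last column of Table 1. For $k<n$, the two lemmas combine as follows.

**Theorem 4.** *Let $k<n$. For every $k$-local algorithm there is a fixed objective on which*
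$$R_T\ge\frac1{32}\min\Big\{T,\ \frac{n^{3/2}\sqrt T}{a\sqrt k}+\Big(\frac{nT}{ak}\Big)^{2/3}\Big\}.$$

**Theorem 5.** *Let $k<n$, and consider a $k$-local algorithm.*

*(i) If $\mathbb E[E_T]\le\epsilon$ on every fixed objective, where $0<\epsilon\le1/20$, then $R_T\ge\frac1{3200}(n/(ak\epsilon))^2$ on some fixed objective.*

*(ii) If its expected number of proper duels is the same on all fixed objectives, then $R_T\ge\frac1{16}\min\{T,\ nT^{2/3}/(a^2k)^{1/3}\}$ on one of them.*

Condition (4) forces $\epsilon\le1/(180^2n)$. Hence Theorem 5(i) matches Theorem 2 throughout its range.

**Corollary 1.** *Let $\rho(x)=ax$ and $k<n$. The minimax regret of $k$-local algorithms, over fixed objectives or over sequences, is*
$$\Theta\big(\min\{T,\ n^{3/2}\sqrt T/a+(nT/a)^{2/3}\}\big),$$
*with constants depending only on $k$. If $T\ge n^5k^4\log_2^6(2k)/a^2$, it is $\Theta((nT/(ak))^{2/3})$ with absolute constants. For the sigmoid and fixed objectives, both statements hold with $a=1$ and constants that may also depend on $b$.*

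## 7 Conclusion and Open Questions

Under Restriction 1 with a fixed linear transfer function, the optimal error rate extends to a regret guarantee on horizons up to order $n^5$. Beyond that, the regret is of order $(nT)^{2/3}$, and a single barrier is a worst case up to constants.

When $k<n$ grows with $n$ and the horizon is shorter than the threshold in Corollary 1, our bounds can differ by a factor of order $\sqrt k\log(2k)$. We do not determine the rate there, nor the dependence on $n$ at $k=n$. We have also not optimized the dependence on the sigmoid parameter $b$.

## References

Anonymous. Submodular function minimization with dueling oracle. Manuscript under double-blind review, n.d.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

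N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong. Subquadratic submodular function minimization. In *STOC*, 2017.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

D. Di Castro, C. Gentile, and S. Mannor. Bandits with an edge. arXiv:1109.2296, 2011.

A. A. Farzin, P. Braun, and I. Shames. Bandit online submodular minimisation using zeroth-order oracles. arXiv:2611.22130, 2026.

S. Fujishige. *Submodular Functions and Optimization*. North-Holland, 1991.

P. Gajane and T. Urvoy. Utility-based dueling bandits as a partial monitoring game. arXiv:1507.02750, 2015.

E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 13:2903–2922, 2012.

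T. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4), 2016.

S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48(4), 2001.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 24, 2023.

T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

# Appendix

## A Omitted proofs

### Proof of Lemma 1

Condition on the past and drop the index $t$.

*Unbiasedness.* Fix $\theta$. Each pair of a type and a cell at the corresponding level $\ell$ has probability $q_\ell$. For each $i$, the vectors $\nu_I$ of the $L+1$ cells containing $w_i$ sum to $\mu_J$, where $J$ is the finest of these cells. Comparing the coefficient of each $g_i$ gives
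$$g=\sum_{\ell=0}^L\sum_{I\in\mathcal C_\ell}g(V_I)\nu_I+\sum_{I\in\mathcal C_L}\sum_{i\in V_I}g_i(e_i-\mu_I). \tag{5}$$

In the first sum, cells with $s_I=0$ contribute nothing. Neither do outer cells, since they have $\nu_I=0$. Given type $\ell$ and any other cell $I$,
$$\mathbb E[Y]=f(U(x))-f(U(y))=g(V_I).$$
In Case 4 this holds because the $r$ differences telescope. Given type $\star$ and cell $I$, the mean of $\hat g$ is $q_L^{-1}\sum_{i\in V_I}g_i(e_i-\mu_I)$. Hence $\mathbb E\hat g$ equals the right side of (5).

*Loss.* Now average over $\theta$ as well. For each type, each end of the sampled cell is uniform on $[0,1)$. Thus $\beta=\frac12(f(U(x))+f(U(y)))$ has mean $\hat f(w)$. Given the cell, an idle duel has expected loss $\beta$, and a duel in Case 3 has loss $\beta$.

A detour in an inner cell plays chain sets between $U(y)$ and $U(x)$, so its loss exceeds $\beta$ by at most $\sum_{i\in V_I}|g_i|$. By (1), these quantities sum to at most $2$ over one level. A detour in the outer cell occurs only for type $\star$, and its excess is at most $1$. The expected excess is therefore at most
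$$2p\sum_{\ell=0}^Lq_\ell+3q_L\le7pq_0=\frac{7p}{nN^2}.\qquad\square$$

### Proof of Lemma 2

On $\mathcal K$, the level-$\ell$ part of $\Phi$ is at most $2^\ell\cdot4h_\ell\cdot2n^2=8n/N$. Hence $0\le\Phi\le9n$ there. Since $\nabla\Phi(\frac12\mathbf 1)=0$, the first claim follows.

Write $d=v-w$. The divergence $D(v,w)$ is the sum of the divergences of the individual terms of $\Phi$. Each is nonnegative, so we may discard any of them when bounding $Q_w$ from above. Keeping only $\frac12\|d\|_2^2$ gives $Q_w(\xi)\le\frac12\|\xi\|_2^2$, which proves (a).

For (b) and (c), let $H=H_{4h_\ell}$, $W>0$, $|x|\le2h_\ell$ and $|\lambda|\le2h_\ell W$. Then for every real $z$,
$$\lambda z-W\big[H(x+z)-H(x)-H'(x)z\big]\le\frac{\lambda^2}{2W}. \tag{6}$$
To see this, substitute $u=x+\lambda/W$ in the maximum defining $H(x+z)$, and use $H(x)=x^2/2$ and $H'(x)=x$.

For (b), put $\lambda=-c/(|A||A'|)$, so that
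$$\langle c(\bar\chi_A-\bar\chi_{A'}),w-v\rangle=\sum_{(i,j)\in A\times A'}\lambda(d_i-d_j).$$
Apply (6) to each ordered pair, with $W=2^\ell$, $x=w_i-w_j$ and $z=d_i-d_j$. The condition on $\lambda$ holds because $2h_\ell W=2h_0$. The bounds sum to $|A||A'|\lambda^2/2^{\ell+1}$, as claimed.

For (c), put $\lambda=-c/|A|$ and $W=n2^\ell$. For each $i\in A$, apply (6) with $z=d_i$ and with a choice of $x\in\{w_i,w_i-1\}$ satisfying $|x|\le2h_\ell$. The bounds sum to $|A|\lambda^2/(n2^{\ell+1})$. $\square$

### Proof of Lemma 3

Condition on the past and on $\theta$, and abbreviate $Q=Q_{w^{(t)}}(\eta\hat g_t)$. Idle rounds have $Q=0$. The choice of $\eta$ ensures
$$\eta\Gamma/(aq_L)\le h_0. \tag{7}$$
Given a type and cell in Case 3 or 4, we have
$$|Y|\le\Gamma s_I^2/a,\qquad\mathbb E[Y^2]\le\Gamma s_I^2/a^2. \tag{8}$$
This is immediate in Case 3. In Case 4, $k<s_I\le n$ and $r\le2s_I/k$. Thus $|Y|\le2s_I^2/(ak^2p)$ and $\mathbb E[Y^2]=r^2/(a^2p)\le4s_I^2/(a^2k^2p)$, which gives (8).

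Put $\kappa=\eta^2\Gamma/(2a^2q_0)$. We bound three contributions to $\mathbb E[Q]$.

*Type $0$.* By Lemma 2(a) and (8), a cell $I$ in Case 3 or 4 contributes at most
$$q_0\cdot\frac{\eta^2\,\mathbb E[Y^2]}{2q_0^2s_I}\le\kappa s_I.$$
The total is at most $\kappa n$.

*Types $1,\dots,L$.* Call a cell at one of these levels *active* if it is inner, $s_I>0$ and $\nu_I\ne0$. Only active cells contribute. For such a cell, $c=\eta Y/q_\ell$ satisfies $|c|\le h_0s_I^2$ by (7) and (8).

If $I^+$ is inner, apply Lemma 2(b) with $A=V_I$ and $A'=V_{I^+}$. If $I^+$ is outer, apply Lemma 2(c) with $A=V_I$. In both cases $Q\le c^2/(2^{\ell+1}s_I^2)$. Since $2^\ell q_\ell=q_0$, the cell contributes at most
$$q_\ell\cdot\frac{\eta^2\,\mathbb E[Y^2]}{q_\ell^2\,2^{\ell+1}s_I^2}\le\kappa.$$

It remains to count active cells. Their sets $V_I$ are nonempty, and any two are nested or disjoint. They are also distinct. Indeed, suppose two active cells have the same set. They intersect, so one, $I$, is a descendant of the other, $J$. Then $I^+\subseteq J$ is inner and $V_{I^+}=V_I$, which gives $\nu_I=0$, a contradiction.

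A laminar family of distinct nonempty subsets of $[n]$ has at most $2n-1$ members. The total over all these levels is therefore at most $2\kappa n$.

*Type $\star$.* Here $c=\eta s_Io_t/(aq_L)$ satisfies $|c|\le h_0s_I$ by (7). Take $A=\{i\}$ and $\ell=L$. Apply Lemma 2(b) with $A'=V_I$ if $I$ is inner, and Lemma 2(c) otherwise. Both give $Q\le c^2/(2^{L+1}s_I)$. Thus cell $I$ contributes at most $\kappa s_I$, and the total is at most $\kappa n$.

The three contributions sum to at most $4\kappa n=2\eta^2n^2N^2\Gamma/a^2$. $\square$

### Proof of Theorem 1

Define
$$M=M_L=\frac{n^{3/2}N\sqrt{T\Gamma}}a,\qquad P=P_L=\frac{pT}{nN^2},\qquad Z=\Big(\frac{nT}{ak}\Big)^{2/3}.$$
Let $A$ minimize $\sum_tf_t(A)$. Combining (1), (3) and Lemmas 1–3 gives
$$G:=\mathbb E\sum_{t=1}^T\big(\hat f_t(w^{(t)})-f_t(A)\big)\le\frac{9n}\eta+\frac{2\eta Tn^2N^2\Gamma}{a^2}\le11M+\frac{9n^3N^3\Gamma}{ap}.$$
The last term equals $9aM^2/(nNP)$. Since $a\le1$, and by the loss bound of Lemma 1,
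$$G\le11M+\frac{9M^2}{nNP},\qquad R_T\le G+7P. \tag{9}$$

From the definitions, $M_L$ increases to infinity and $P_L$ decreases to zero, with
$$M_{L+1}\le3M_L,\qquad P_L\le5P_{L+1}. \tag{10}$$
Also $M^2P=n^2T^2p\Gamma/a^2$, so
$$4Z^3\le M^2P\le5Z^3\qquad\text{whenever }k<n\text{ and }2^L\ge k^2. \tag{11}$$

Choose the least $L\ge0$ with $P_L\le M_L$. We claim that $R_T\le63M$.

- If $L=0$, then $nNP=T/2$. Either $M\ge T/2$, in which case $R_T\le T\le2M$, or (9) gives $R_T\le27M$.
- If $L\ge1$, minimality and (10) give $M\le15P$. Since $N\ge3$, (9) gives $R_T\le(11+45+7)M$.

It remains to bound $M$. Suppose first that $k<n$. If $2^L\le k^2$, then $\Gamma\le5$ and $N\le2\log_2(2k)$, so $M=O(n^{3/2}\sqrt T\log(2k)/a)$. Otherwise $L\ge1$, and (11) gives $M^3\le15M^2P\le75Z^3$.

If $k=n$, then $\Gamma=1$. When $L\ge1$, we have $2^{-(L-1)}T\ge P_{L-1}>M_{L-1}\ge1$. Hence $N=O(\log2T)$, which gives the second bound. $\square$

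### Proof of Theorem 2

Let $L_0=\lceil2\log_2k\rceil$. At this depth, $\Gamma\le9$ and $N\le3\log_2(2k)$, so (4) implies $20M_{L_0}\le\epsilon T$. Choose the largest $L\ge L_0$ with $20M_L\le\epsilon T$. By (10), $M\ge\epsilon T/60$.

The upper limit in (4) says that $\epsilon T\le Z$. Thus $M\le Z$, and (11) gives $P\ge M$. By (9), $G\le20M$. Convexity of $\hat f$ then yields $\mathbb E[E_T]\le G/T\le\epsilon$. Finally,
$$R_T\le27P\le\frac{135Z^3}{M^2}=O\Big(\frac{Z^3}{\epsilon^2T^2}\Big)=O\Big(\Big(\frac n{ak\epsilon}\Big)^2\Big).\qquad\square$$

### Proof of Theorem 3

Fix a pair with value difference $\Delta$, and let $u=1/(1+e^{-b\Delta})$ be its probability of response $+1$. Put $\gamma=1/(2+2e^b)$ and $C=1/(1-\gamma)$. Both $u$ and $1-u$ are at most $1-2\gamma$, so $Cu$ and $C(1-u)$ are at most $1-\gamma$. Let
$$\Lambda=\sum_{j\ge1}C^{-j}/j=\ln(1/\gamma)>b.$$

Draw $j\ge1$ with probability $C^{-j}/(j\Lambda)$, and draw a fair sign $\sigma$. Using Proposition 2 on repetitions of the duel, generate $j$ independent coins. Give them bias $Cu$ if $\sigma=+1$, and bias $C(1-u)$ otherwise. Output $\sigma$ if all are heads, and a fresh fair sign if not. The output has mean
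$$\frac1{2\Lambda}\sum_{j\ge1}\frac{u^j-(1-u)^j}j=\frac1{2\Lambda}\ln\frac u{1-u}=\frac b{2\Lambda}\Delta.$$
This simulates a linear oracle of slope $a_b=b/(2\Lambda)<1$.

Add one unused repetition, so that each simulation makes at least one real duel. Since $\mathbb E[j]<\infty$, the expected number of real duels is at most a constant $m_b$, uniformly over pairs.

Run Algorithm 1 with horizon $T$ on the simulated oracle, stopping after $T$ real duels. Every duel has nonnegative regret because the objective is fixed. The regret is therefore at most that of completing all $T$ simulations. By conditioning on the pair in each simulated round, this is at most $m_b$ times the bound of Theorem 1 for slope $a_b$. $\square$

### Proof of Proposition 3

Since $\rho$ is odd and not linear, there are $x,y\in(0,1]$ with $x\rho(y)>y\rho(x)$. Let $d_1,\dots,d_T$ be independent, each equal to $x$ with probability $\rho(y)/(\rho(x)+\rho(y))$ and to $-y$ otherwise. Then $\mathbb E\rho(d_t)=0$ and $\bar d:=\mathbb Ed_t>0$.

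Consider the two random sequences
$$f_t^\pm(S)=\tfrac12\pm d_t\big(\mathbb 1\{1\in S\}-\tfrac12\big).$$
Under either sign, every response is a fair coin given the learner's history. The queries therefore have the same law under both signs, and the round-$t$ query is independent of $d_t$. So the two expected total losses sum to $T$.

Under each sign, some fixed set has expected total loss $T(1-\bar d)/2$. The two expected regrets thus sum to at least $\bar dT$, and some realized sequence has regret at least $\bar dT/2$. $\square$

### Proof of Lemma 4

We use two standard facts, here and in the next proof. First, for random signs with means $\alpha,\alpha'\in[-\frac12,\frac12]$,
$$D_{\rm KL}\le\frac{(\alpha-\alpha')^2}{1-\alpha'^2}\le2(\alpha-\alpha')^2. \tag{12}$$
Second, if $\phi,\phi'\ge0$ and $\phi+\phi'\ge\delta$ pointwise, then integrating against the minimum of two probability measures gives
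$$\mathbb E_{\mathbb P}\phi+\mathbb E_{\mathbb P'}\phi'\ge\delta\big(1-\mathrm{TV}(\mathbb P,\mathbb P')\big). \tag{13}$$

Let $\mathbb P_\pm$ be the laws of the transcript, including the learner's randomness, under $f_\pm$. Let $m$ be the expected number of proper duels under $f_+$. Since $k<n$, every proper duel includes a set other than $\varnothing$ and $[n]$, so its loss is at least $1/8$. Hence
$$R_T(f_+)\ge m/8. \tag{14}$$

Both functions take values in $[0,\frac12]$, so (12) applies. The response means under $f_+$ and $f_-$ differ by at most $2a\delta k/n$ on a proper duel, and agree on other duels. The chain rule for KL divergence gives
$$D_{\rm KL}(\mathbb P_+\|\mathbb P_-)\le8m\Big(\frac{a\delta k}n\Big)^2\le64R_T(f_+)\Big(\frac{a\delta k}n\Big)^2\le\frac12.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

Since $f_++f_-\ge\delta$, (13) gives $\mathbb E_+f_+(X)+\mathbb E_-f_-(X)\ge\delta/2$ for every set $X$ determined by the transcript. Taking $X=\hat S$ proves the error bound. Taking $X=S_t$ and $X=S_t'$, averaging, and summing over $t$ proves the regret bound. $\square$

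### Proof of Lemma 5

Let $\delta=\frac14\min\{1,n^{3/2}/(a\sqrt{km})\}$. For $A\subseteq[n]$, let $f_A(S)=\delta|S\triangle A|/n$, with transcript law $\mathbb P_A$. Write $A^i=A\triangle\{i\}$.

Replacing $A$ by $A^i$ changes a response mean only when $i\in S_t\triangle S_t'$, and then by at most $2a\delta/n$. Each proper duel involves at most $k$ such indices. By (12) and the chain rule, for every $A$,
$$\frac1n\sum_{i=1}^nD_{\rm KL}(\mathbb P_A\|\mathbb P_{A^i})\le\frac{8a^2\delta^2km}{n^3}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average over $i$ of $\mathrm{TV}(\mathbb P_A,\mathbb P_{A^i})$ is at most $1/2$.

For any set $X$ determined by the transcript, (13) gives
$$\mathbb P_A(i\in X\triangle A)+\mathbb P_{A^i}(i\in X\triangle A^i)\ge1-\mathrm{TV}(\mathbb P_A,\mathbb P_{A^i}).$$
Average over uniform $i$ and $A$. The two terms on the left have the same average, so the average of $\mathbb E_Af_A(X)$ is at least $\delta/4$. Applying this to every played set shows that the average regret is at least $\delta T/4$. $\square$

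### Proof of Theorem 4

Recall that $Z=(nT/(ak))^{2/3}$, and use Lemma 4 with $\delta=\frac14\min\{1,Z/T\}$. If its hypothesis fails, then
$$R_T(f_+)>\frac{Z^3}{128\,T^2\delta^2}\ge\frac Z8.$$
If its hypothesis holds, one of $f_\pm$ has regret at least $\delta T/4$. In both cases, some objective has regret at least $\frac1{16}\min\{T,Z\}$.

Lemma 5 with $m=T$ gives an objective with regret at least $\frac1{16}\min\{T,n^{3/2}\sqrt T/(a\sqrt k)\}$. The larger of these two bounds is at least the bound claimed. $\square$

### Proof of Theorem 5

For (i), take $\delta=5\epsilon$. The error conclusion of Lemma 4 is then false, so its hypothesis fails. This is the stated regret bound.

For (ii), let $m$ be the common expected number of proper duels, and put $m_0=nT^{2/3}/(a^2k)^{1/3}$. If $m\ge m_0$, then (14) gives regret at least $m_0/8$. Otherwise apply Lemma 5 with the upper bound $m_0$, and use $Tn^{3/2}/(a\sqrt{km_0})=m_0$. $\square$

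### Proof of Corollary 1

For linear $\rho$, combine Theorems 1 and 4 with the trivial bound $R_T\le T$. The stated condition on $T$ is equivalent to $n^{3/2}\sqrt T\log_2(2k)/a\le Z$, and it implies $Z\le T$.

For the sigmoid, Theorem 3 supplies the upper bounds. Put $\lambda=\min\{1,2/b\}$. The oracle for $\lambda f$ is the oracle for $f$ with the $1$-Lipschitz transfer function $x\mapsto\rho(\lambda x)$. Theorem 4 with $a=1$ therefore gives the lower bounds, multiplied by $\lambda$. $\square$
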